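\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs,enumerate,algorithm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{\top}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Signed Residual Weighting and the Minimax Exponent of\\ Observation-Level Transfer Learning for Sparse Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer learning methods usually keep or drop each source as a whole. We ask how much can be gained from individual observations when the informative ones cannot be identified. The target coefficient is $s$-sparse in $\R^p$, the covariates are well-conditioned Gaussian, and the errors are Gaussian with known variance $\sigma^2$. A fixed fraction of $N$ source observations follow the target model. The rest follow arbitrary linear models at distance at least a fixed $\Delta>0$. For $s\log p\le N^{1-a}$ with fixed $a>0$, and $p\ge\max\{2s,\log^4N\}$, the answer is governed by
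\[
\gamma=\frac2\pi\arccos\frac{\sigma^2}{\sigma^2+\Delta^2}.
\]
Given $n_0\ge Cs\log p$ target observations, a one-pass algorithm that weights each source observation by an explicit signed function of its residual has squared error $O_p\{(s\log p/N)^\gamma\}$, for any source sizes and under covariate shift. For a common covariance, $p$ at most polynomial in $N$, $s\log^9N\le n_0\le N$ and sources of size $o(\log N)$, the minimax squared error is, up to a factor $N^{o(1)}$,
\[
\max_{1\le\ell\le s}\min\Big\{\frac{\ell}{n_0},\ \Big(\frac\ell N\Big)^{\gamma}\Big(\frac1\ell+\sqrt{\frac\ell N}\Big)^{1-\gamma}\Big\}.
\]
A second, computationally expensive estimator attains this rate with the same weights. For such sources, nonnegative residual weights leave a worst-case bias of at least $N^{-o(1)}$ in the population estimating equation.
\end{abstract}

\section{Introduction}
A small study is often accompanied by a large body of auxiliary data, only part of which is relevant. The relevant part need not come in large labelled blocks. For example,
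\begin{enumerate}[$(a)$]
\item a medical registry may mix patients of the subtype under study with patients of many unrecorded subtypes;
\item a recommendation platform may have millions of users, each contributing a handful of ratings.
\end{enumerate}
In both cases no auxiliary unit is large enough to support its own model, or even a reliable test of its relevance. This paper studies what such data are worth in linear regression. We observe
\begin{equation}\label{model}
y_i^{(k)}=(x_i^{(k)})^\T\beta^{(k)}+\epsilon_i^{(k)},\qquad i=1,\dots,n_k,\quad k=0,\dots,K.
\end{equation}
The sample $k=0$ is the target, and $\beta^{(0)}\in\R^p$ has at most $s$ nonzero entries. The other samples are the sources, of total size $N=\sum_{k\ge1}n_k$. Example $(a)$ is the case $n_k=1$ for $k\ge1$. The LASSO on the target alone has squared error of order $s\log p/n_0$ \citep{BRT}. We scale the error variance to one throughout.

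\subsection{Transfer learning}
Let $\delta^{(k)}=\beta^{(k)}-\beta^{(0)}$, let $\Sigma^{(k)}$ be the covariance of $x_i^{(k)}$, and put $d_k^2=(\delta^{(k)})^\T\Sigma^{(k)}\delta^{(k)}$. For fixed $\alpha\in(0,1)$ and $\Delta>0$, and for $0\le h<\Delta$, consider
\[
\Theta(h)=\Big\{(\beta^{(0)},\dots,\beta^{(K)}):\ \|\beta^{(0)}\|_0\le s,\ \ d_k\notin(h,\Delta)\text{ for all }k,\ \sum_{k\ge1:\,d_k\le h}n_k\ge\alpha N\Big\}.
\]
We call a source \emph{informative} if $d_k\le h$ and \emph{distant} otherwise, and write $\Theta=\Theta(0)$. The informative set is unknown. Distant sources may be in the majority, and their coefficients may be dense and all different.

On $\Theta$, an oracle that knows the informative set attains $s\log p/N$. Selection methods \citep{LCL,TF} imitate it by estimating that set. But a source of bounded size is misclassified with probability bounded away from zero, however large $N$ is. \citet{ZZL} asked whether the all-in-or-all-out treatment of sources is the best possible, and proposed to weight individual observations instead.

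\subsection{Transfer learning with signed residual weights}
The RIW-TL method of \citet{ZZL} uses the weight $f_\epsilon(y-x^\T\beta^{(0)})/f_{\epsilon^{(k)}}(y-x^\T\beta^{(k)})$, a ratio of one-dimensional residual densities. Its oracle version has a fast rate, but uses $\beta^{(0)}$. If a pilot $b$ replaces $\beta^{(0)}$, the weighted population loss of the source is minimized at $b$ itself. Their bounds for feasible estimators retain either the pilot's error or the average contrast, and they need a consistent estimate of every $\beta^{(k)}$.

We keep their idea of weighting through one-dimensional residuals and choose the weights on a different principle. At $\beta^{(0)}$ and with $h=0$, an informative residual is $N(0,1)$. A distant one is $N(0,v)$ for some $v\ge1+\Delta^2$. We construct a weight whose positive and negative parts nearly cancel under \emph{every} such $N(0,v)$, but not under $N(0,1)$. Distant observations then drop out on average, although none is identified. Define
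\begin{equation}\label{gamma}
V=1+\Delta^2,\qquad \theta=\arccos(1/V),\qquad \gamma=2\theta/\pi\in(0,1),
\end{equation}
and, with $\ell$ ranging over integers,
\begin{equation}\label{rate}
\cR=\max_{1\le\ell\le s}\cR_\ell,\qquad
\cR_\ell=\min\Big\{\frac{\ell}{n_0},\ \Big(\frac\ell N\Big)^{\gamma}\Big(\frac1\ell+\sqrt{\frac\ell N}\Big)^{1-\gamma}\Big\}.
\end{equation}
Table \ref{tab} illustrates the results when the separation equals the noise level.

\begin{table}[h]
\centering
\caption{Worst-case squared errors on $\Theta$, up to logarithms, for $\Delta=1$ (so $\gamma=2/3$) and sources of bounded size, under Conditions 1--3 below.}\label{tab}
\begin{tabular}{lc}
\toprule
Method & Squared error\\
\midrule
LASSO on the target & $s/n_0$\\
Nonnegative residual weights on the sources (population bias) & at least a constant\\
Signed residual weights, one pass (upper bound) & $(s/N)^{2/3}$\\
Minimax rate & $(s/n_0)\wedge\{s^{1/3}N^{-2/3}+(s/N)^{5/6}\}$\\
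Oracle knowing the informative set & $s/N$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
Our results assume Gaussian covariates and errors, a known error variance, fixed $\alpha$ and $\Delta$, and the growth restrictions in Condition 2.

First, we give a feasible observation-level method whose rate does not involve $n_0$ (Theorem \ref{thm1}). Once $n_0\ge Cs\log p$, one pass through the sources gives squared error $O_p\{(s\log p/N)^\gamma\}$ on $\Theta$. This holds however small $\Delta$ is, and even if each observation has its own coefficient and its own covariance.

Second, we show that $\cR$ is the minimax rate, up to logarithms for sources of bounded size and up to $N^{o(1)}$ for sources of size $o(\log N)$ (Theorems \ref{thm2} and \ref{thm3}). The upper bound needs a common covariance, polynomial dimension and $s\log^9N\le n_0\le N$, and its estimator is not computationally efficient. The lower bound covers all estimators. Thus the arccosine exponent belongs to the problem itself, even when $99\%$ of the source data are informative.

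Third, we locate the source size at which selection stops working. Selection attains the oracle rate when every source has $C\log N$ observations (Remark \ref{rem2}). For sources of size $o(\log N)$, no nonnegative residual weighting has polynomially small population bias (Proposition \ref{prop2}), whereas signed weighting has polynomially small error.

\subsection{Literature review}
\citet{LCL} obtained minimax rates for a known informative set. Their guarantee for an unknown set includes an aggregation term of order $\log K/n_0$. \citet{He} use continuous source weights, and \citet{XWX} study sample-level transfer for quantile regression. \citet{CM} study the cost of not knowing the contrasts, including separated ones, starting from a sub-Gaussian estimator for each source. No such estimator is available in our setting.

Model \eqref{model} with $n_k=1$ is a mixture of regressions with an unrestricted number of components. For finite mixtures, \citet{LL} and \citet{CLS} isolate the smallest residual variance by polynomial and Fourier moments. This is the closest precursor of our weights. The guarantees there, in \citet{DK} and in the recent preprint \citet{MLR} depend on the number of components. \citet{Jain} allow any number of components, heavy tails and no separation. For accuracy $\varepsilon$, however, they need some batches of size at least of order $\varepsilon^{-2}$. \citet{DGKPX} treat responses corrupted in a way that may depend on the covariates. We know of no earlier result giving \eqref{gamma} or \eqref{rate}.

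Several of our tools have precedents. Fourier weights are used to estimate a contaminated Gaussian null by \citet{JC} and \citet{KG}. Complex analysis gives sharp exponents for population recovery in \citet{PSW}, and the stability of analytic continuation is reviewed by \citet{Tre}. Reweighted second moments locate the difficult directions in \citet{DIKP}, and chaining is used to build estimators in \citet{BM}.

\subsection{Organization of the paper and notations}
Section \ref{sec2} constructs the weights. Section \ref{sec3} gives the one-pass algorithm, and Section \ref{sec4} the refined estimator and the lower bound. Section \ref{sec5} discusses limitations. All proofs are in the supplement. The paper contains no numerical study.

\textbf{Notations.} We write $L=\log N$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|z\|_A^2=z^\T Az$. Constants $c,C,\dots$ are positive and depend only on $\alpha$, $\Delta$ and the constants $\kappa,a$ below, all of which are treated as known. Limits are as $N\to\infty$ and are uniform over the parameters. We write $A\preceq B$ for $A\le CL^CB$.

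\section{Signed Residual Weighting}\label{sec2}
\begin{enumerate}[]
\item\textbf{Condition 1.} All covariates and errors are independent, $x_i^{(k)}\sim N(0,\Sigma^{(k)})$ and $\epsilon_i^{(k)}\sim N(0,1)$. The matrices $\Sigma^{(k)}$ are unknown, with eigenvalues in $[1/\kappa,\kappa]$.
\item\textbf{Condition 2.} For a fixed $a\in(0,1)$, $s\log p\le N^{1-a}$ and $p\ge\max\{2s,L^4\}$.
\end{enumerate}
Weighting an observation by a function $\omega$ of its residual $r=y-x^\T b$ gives the least-squares score $x\psi(r)$, where $\psi(r)=r\omega(r)$. Stein's identity reduces its mean to a function of one variable.

\begin{proposition}\label{prop1}
Let $\psi$ be continuously differentiable, with $\psi$ and $\psi'$ bounded. Put $F(v)=\E\psi'(\sqrt vZ)$, where $Z\sim N(0,1)$. Under Condition 1, an observation from sample $k$ satisfies
\[
\E\{x\psi(y-x^\T b)\}=F(v)\,\Sigma^{(k)}\xi,\qquad \xi=\beta^{(k)}-b,\quad v=1+\|\xi\|^2_{\Sigma^{(k)}}.
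\]
\end{proposition}

We therefore want $F(1)=1$, $F$ small on $[V,\infty)$, and $\|\psi\|_\infty$ as small as possible.

\subsection{Why the weights must change sign}
In the next result the weights may depend on all the residuals of a source. It thus covers source selection by residual sum of squares, as well as trimming, posterior-probability weights and the usual robust weights.

\begin{proposition}\label{prop2}
Assume Condition 1 with $\Sigma^{(k)}=I$ and $n_k=n$ for $k\ge1$. Let a fraction $\alpha$ of the sources have contrast $0$ and the rest a common contrast of norm $\Delta$. Let $\omega_1,\dots,\omega_n:\R^n\to[0,\infty)$ be bounded, measurable and not all zero almost everywhere. Write $r^{(k)}$ for the residual vector of source $k$ at $b$. If
\[
\sum_{k=1}^K\sum_{i=1}^n\E\{\omega_i(r^{(k)})\,x_i^{(k)}r_i^{(k)}\}=0,
\]
then $\|b-\beta^{(0)}\|\ge\frac12(1-\alpha)\Delta V^{-1-n/2}$.
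\end{proposition}

The bound does not depend on the weights, so tuning them with $N$ does not help.

\subsection{The choice of weights}
Let $\cK_{\ii m}(x)=\int_0^\infty e^{-x\cosh w}\cos(mw)\,dw$ be the modified Bessel function of imaginary order. For real $m\ge2$, define
\[
g_m=\frac{\sinh(\pi m)\,\cK_{\ii m}-\sinh(\pi(m-1))\,\cK_{\ii(m-1)}}{\pi},\qquad H_m(z)=\int_0^\infty g_m(x)e^{-zx}dx,
\]
and
\begin{equation}\label{psi}
\psi_m(r)=\frac{V}{H_m(1/V)}\int_0^\infty g_m(Vt^2/2)\sin(tr)\,dt .
\end{equation}
Our weight is $\omega_m(r)=\psi_m(r)/r$. Let $F_m$ be the function $F$ associated with $\psi_m$.

\begin{proposition}\label{prop3}
For $m\ge2$, $\psi_m$ satisfies the assumptions of Proposition \ref{prop1}, and
\begin{enumerate}[$(i)$]
\item $\|\psi_m\|_\infty\le Ce^{m(\pi/2-\theta)}$;
\item $|F_m(v)|\le Ce^{-m\theta}/v$ for $v\ge\max\{1,V-m^{-2}\}$;
\item $|F_m(v)-1|\le Cm(v-1)$ for $1\le v\le(1+V)/2$.
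\end{enumerate}
\end{proposition}

At sampling noise level $\eta$, the bias $e^{-m\theta}$ and the noise $\eta e^{m(\pi/2-\theta)}$ balance at $\eta^\gamma$. The arccosine has a geometric meaning. For bounded $\psi$, the function $F$ extends holomorphically to $\re v>0$. The map $v=V\cosh w$ sends the strip $0<\im w<\pi/2$ onto this half-plane with $[V,\infty)$ removed. The informative variance $v=1$ corresponds to $w=\ii\theta$, which lies a fraction $\gamma$ of the way across the strip.

\section{Signed Residual Weighting in Practice}\label{sec3}
Residuals must be computed at an estimate of $\beta^{(0)}$. We start from the target LASSO and raise $m$ as the estimate improves, using fresh data at each step.

Index the source observations by $1,\dots,N$, ignoring their source labels, and let $\cU$ be the set of indices not yet used. To \emph{draw a fold at rate $q$} means to put each $i\in\cU$ into a set $I$ independently with probability $q$, and then to remove $I$ from $\cU$. We write $\PP_If=(qN)^{-1}\sum_{i\in I}f(x_i,y_i)$.

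\begin{algorithm}[h]
\caption{\textbf{One-pass signed residual weighting}}\label{alg}
\textit{Step 1.} Let $b_1$ be the LASSO estimator on the target. Set
\[
\eta=\sqrt{s\log p/N},\qquad m_*=(2/\pi)\log(1/\eta),\qquad T=\lceil C_1L\rceil .
\]
\textit{Step 2.} For $t=1,\dots,T$, draw a fold $I_t$ at rate $q_t=1/\{8(T-t+1)^2\}$. Set
\[
m_t=\min\{m_0+t,m_*\},\qquad\lambda_t=C_2q_t^{-1}e^{m_*(\pi/2-\theta)}\sqrt{\log p/N},\qquad S_t=\PP_{I_t}\{x\psi_{m_t}(y-x^\T b_t)\}.
\]
Obtain $b_{t+1}$ by soft-thresholding $b_t+S_t/(2\kappa)$ at level $\lambda_t/(2\kappa)$.

\textit{Step 3.} Return $\hat\beta=b_{T+1}$.
\end{algorithm}

After Step 1, Algorithm \ref{alg} uses $O(Np)$ arithmetic operations and at most $N$ evaluations of the univariate functions \eqref{psi}.

\begin{theorem}[Convergence rate of the one-pass estimator]\label{thm1}
Assume Conditions 1 and 2. There are constants $m_0,C_0,C_1,C_2,c_1,C$ such that, if $n_0\ge C_0s\log p$ and $h\le c_1/L^2$, then uniformly over $\Theta(h)$, with probability tending to one,
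\[
\|\hat\beta-\beta^{(0)}\|^2\le C\Big\{\Big(\frac{s\log p}{N}\Big)^{\gamma}+h^2\Big\}.
\]
\end{theorem}

The target supplies only a starting point of constant accuracy. The number and sizes of the sources are unrestricted, and the $\Sigma^{(k)}$ need not resemble each other.

\begin{remark}\label{rem1}
Suppose that $h=0$ and that $\Delta$ is only known to lie in a compact subinterval of $(0,\infty)$. The method of \citet{Lep} then gives the same rate. Run Algorithm \ref{alg} from a common pilot on an increasing grid of values of $\Delta$ with mesh $1/L$. Around each output place the error ball of Theorem \ref{thm1}, whose constants are uniform on the interval. Return a common point of the longest initial sequence of balls that intersect. By the failure probabilities in the proof, all balls up to the true $\Delta$ contain $\beta^{(0)}$ with probability tending to one. The last of these has exponent $\gamma-O(1/L)$, which costs a constant factor.
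\end{remark}

\section{An Alternative Estimator and the Minimax Rate}\label{sec4}
Algorithm \ref{alg} uses the same $m$ in every direction. This is wasteful for large $s$, because the distant observations cannot create a large bias in many directions at once. With $\xi_i$ and $v_i$ as in Proposition \ref{prop1} and a common covariance $\Sigma$, put
\begin{equation}\label{M}
M=\frac1N\sum_{i\in\cU}(1+v_i)^{-3/2}\,\Sigma\xi_i\xi_i^\T\Sigma .
\end{equation}
The bias in direction $z$ is at most $Ce^{-m\theta}\|z\|_M$, and $M$ has trace at most $\kappa$. Our second estimator estimates $M$. It then uses a large $m$ in the few directions where $M$ is large and a smaller $m$ elsewhere. Its full definition is in Section \ref{pf2}.

\begin{enumerate}[]
\item\textbf{Condition 3.} $\Sigma^{(0)}=\dots=\Sigma^{(K)}=\Sigma$ for an unknown $\Sigma$, $p\le N^{1/a}$, and $sL^9\le n_0\le N$.
\end{enumerate}

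\begin{theorem}[Upper bound]\label{thm2}
Under Conditions 1--3 there is an estimator $\check\beta$ such that, uniformly over $\Theta$ and $\Sigma$, $\|\check\beta-\beta^{(0)}\|^2\le CL^C\cR$ with probability tending to one.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm3}
Assume Conditions 1 and 2 with all $\Sigma^{(k)}=I$. Suppose that $n=\max_{k\ge1}n_k\le L$, and put $\Gamma=L(eL/n)^n$. For all large $N$,
\[
\inf_{\tilde\beta}\ \sup_{\Theta}\ \PP\big(\|\tilde\beta-\beta^{(0)}\|^2\ge\Gamma^{-C}\cR\big)\ge\frac15 .
\]
The infimum is over all estimators, including those that use the source labels. The bound remains true if every $\beta^{(k)}$ is required to have at most $s+L^4$ nonzero entries.
\end{theorem}

The proof gives the distant coefficients a distribution that oscillates like $\cos(mw)$ along the variances $v=V\cosh w$. Moving the integral over $w$ across the strip picks up a residue at $v=1$, which cancels the signal of the informative sources.

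The factor $\Gamma$ is at most a power of $L$ for bounded $n$, and is $N^{o(1)}$ for $n=o(L)$.

\begin{corollary}\label{cor}
Assume Conditions 1--3 and $\max_{k\ge1}n_k=o(L)$. The minimax squared error on $\Theta$, in the sense of Theorems \ref{thm2} and \ref{thm3}, is $N^{o(1)}\cR$. If also $n_0\le N^\gamma$, then
\[
\cR\asymp N^{-\gamma}+s^{2\gamma-1}N^{-\gamma}+(s/N)^{(1+\gamma)/2}.
\]
If in addition $s=N^{o(1)}$, the minimax squared error is $N^{-\gamma+o(1)}$, and Algorithm \ref{alg} attains it.
\end{corollary}

The first term is the cost of a bias in one known direction. The second comes from contrasts spread evenly over $s$ directions. The third comes from contrasts that favour one direction, too weakly for it to be learned from $M$.

\begin{remark}\label{rem2}
The order $\log N$ for the source size is critical. Assume Conditions 1--3, $h=0$ and $\min_{k\ge1}n_k\ge CL$. With probability tending to one, the target LASSO $b$ has $\|b-\beta^{(0)}\|_\Sigma\le\Delta/4$. The residual variance at $b$ is then at most $1+\Delta^2/16$ in informative sources and at least $1+9\Delta^2/16$ in distant ones. Thresholding the mean squared residual at $1+\Delta^2/4$ misclassifies source $k$ with probability at most $e^{-cn_k}$. Hence all sources are classified correctly with probability tending to one, and the LASSO on the selected sources attains $s\log p/N$.
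\end{remark}

\section{Discussion}\label{sec5}
In the Gaussian model with separated contrasts, the question of \citet{ZZL} has a two-part answer. Sources of size $C\log N$ can be kept or dropped whole at no cost in rate. For sources of size $o(\log N)$, weighting individual residuals attains the optimal exponent, and the weights cannot all be nonnegative.

Several questions remain. Our bounds match only up to logarithms, or up to $N^{o(1)}$, and we do not know whether $\cR$ is attainable in polynomial time when $s$ is a power of $N$. We have not found the exponent for sources of size $c\log N$ with small $c$. The lower bound uses unbounded contrasts, so a fixed upper bound on $d_k$ may allow a faster rate. Finally, the cancellation relies on Gaussian covariates, and other designs may have other exponents.

\clearpage
\begin{center}{\Large\bf Supplement}\end{center}
\setcounter{section}{0}
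\renewcommand{\thesection}{S.\arabic{section}}
Throughout, $\beta=\beta^{(0)}$ and $N$ is sufficiently large. The concentration inequalities, net arguments and Gaussian matrix bounds that we use are in \citet{Ver}.

\section{Proofs in Section \ref{sec2}}
\subsection{Proof of Proposition \ref{prop1}}
The residual is $r=x^\T\xi+\epsilon\sim N(0,v)$. Gaussian integration by parts in $x$ gives $\E\{x\psi(r)\}=\Sigma^{(k)}\xi\,\E\psi'(r)$. \qed

\subsection{Proof of Proposition \ref{prop2}}
In a source with $\xi=\beta^{(k)}-b$ and $v=1+\|\xi\|^2$, we have $r\sim N(0,vI_n)$ and $\E(x_i\mid r)=\xi r_i/v$. The source therefore contributes $F(v)\xi$ to the equation, where now
\[
F(v)=v^{-1-n/2}(2\pi)^{-n/2}\int\sum_i\omega_i(r)r_i^2\,e^{-\|r\|^2/(2v)}dr>0 .
\]
Note that $v^{1+n/2}F(v)$ is nondecreasing. Let $\delta$ be the common contrast, and let $v_0,v_1$ be the residual variances of the two groups. The equation reads
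\[
\alpha F(v_0)(\beta-b)+(1-\alpha)F(v_1)(\beta+\delta-b)=0.
\]
So $b=\beta+t\delta$ with $t\in(0,1)$ and $t/(1-t)=(1-\alpha)F(v_1)/\{\alpha F(v_0)\}$. If $t>1/2$ we are done. Otherwise $1\le v_0\le v_1\le V$, so $F(v_1)/F(v_0)\ge V^{-1-n/2}$ and $t\ge\frac12(1-\alpha)V^{-1-n/2}$. \qed

\subsection{Proof of Proposition \ref{prop3}}
We use two classical integrals \citep[6.611.3 and 6.576.4]{GR}. For $m>0$ and $c>0$,
\begin{equation}\label{GR}
\int_0^\infty\cK_{\ii m}(x)e^{-x\cos\phi}dx=\frac{\pi\sinh(m\phi)}{\sinh(\pi m)\sin\phi},\qquad
\int_0^\infty x^{c-1}\cK_{\ii m}^2(x)\,dx=\frac{2^{c-3}\Gamma(c/2)^2|\Gamma(c/2+\ii m)|^2}{\Gamma(c)} .
\end{equation}
Here $\Gamma(\cdot)$ is the gamma function. The first formula holds for $0<\phi\le\pi/2$, and for imaginary $\phi$ by continuation. It gives
\begin{equation}\label{H}
H_m(\cos\phi)=\frac{2\cosh\{(m-\frac12)\phi\}\sinh(\phi/2)}{\sin\phi},\qquad
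H_m(\cosh w)=\frac{2\cos\{(m-\frac12)w\}\sin(w/2)}{\sinh w}.
\end{equation}
In particular $H_m(1/V)\asymp e^{m\theta}$.

Since $|\cK_{\ii m}|\le\cK_0$, both $g_m(x)$ and $x^{-1/2}g_m(x)$ are integrable. Hence $\psi_m$ and $\psi_m'$ are bounded and continuous. Using $\E\cos(t\sqrt vZ)=e^{-vt^2/2}$ and substituting $x=Vt^2/2$, we get
\[
F_m(v)=H_m(v/V)/H_m(1/V).
\]

$(i)$ By Stirling's formula, the second integral in \eqref{GR} is at most $Cm^{c-1}e^{-\pi m}$ for $m\ge1$ and $c\in\{1/2,3/2\}$. The Cauchy--Schwarz inequality on $(0,m)$ and on $(m,\infty)$ gives
\[
\int_0^\infty\frac{|\cK_{\ii m}(x)|}{\sqrt x}dx\le\Big(2m^{1/2}\int_0^\infty x^{-1/2}\cK_{\ii m}^2\Big)^{1/2}+\Big(2m^{-1/2}\int_0^\infty x^{1/2}\cK_{\ii m}^2\Big)^{1/2}\le Ce^{-\pi m/2}.
\]
Thus $\int_0^\infty|g_m(Vt^2/2)|\,dt\le Ce^{\pi m/2}$, which proves $(i)$.

$(ii)$ For $v=V\cosh w\ge V$, \eqref{H} gives $|H_m(v/V)|\le\min\{w,2\}/\sinh w\le C/v$. For $v=V\cos\phi\ge V-m^{-2}$ we have $\phi\le2/m$, so $|H_m(v/V)|\le C$.

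$(iii)$ Here $v=V\cos\phi$ with $\phi$ in a compact subinterval of $(0,\theta]$. By \eqref{H}, $|H_m'(v/V)|\le Cme^{m\theta}$. Now use $F_m(1)=1$. \qed

\section{Proofs in Section \ref{sec3}}
We use the following LASSO bound \citep{BRT,RWY}. Under Condition 1, with $n'\ge Cs\log p$ observations from the target model and penalty $C\sqrt{\log p/n'}$, the squared error is at most $Cs\log p/n'$ with probability at least $1-Cp^{-c}$.

\begin{lemma}\label{lem1}
$(i)$ Draw a fold $I$ from $\cU$ at rate $q$, and condition on all earlier folds and all data used so far. Suppose that each $f(x_i,y_i)$, $i\in\cU$, has sub-exponential norm at most $B$. For $0<t\le N$, with probability at least $1-2e^{-t}$,
\[
\Big|\PP_If-\frac1N\sum_{i\in\cU}\E f(x_i,y_i)\Big|\le\frac{CB}q\sqrt{\frac tN}.
\]
$(ii)$ If the rates of all folds sum to at most $1/4$, then with probability at least $1-e^{-\alpha N/8}$ the set $\cU$ always contains at least $\alpha N/2$ informative observations.
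\end{lemma}
\begin{proof}
Folds are drawn independently of the data, so the unused observations keep their original law under the conditioning. Part $(i)$ is Bernstein's inequality for the independent variables $1\{i\in I\}f(x_i,y_i)$. For $(ii)$, the indices survive all draws independently, each with probability at least $3/4$. Apply Hoeffding's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
We have $\sum_tq_t\le1/4$ and $aL/\pi\le m_*\le L$. Let $\bar S_t$ be the conditional mean of $S_t$. By Lemma \ref{lem1} and Proposition \ref{prop3}$(i)$, for large $C_2$ the following holds outside an event of probability $2T/p+e^{-\alpha N/8}=o(1)$: for all $t$, $\|S_t-\bar S_t\|_\infty\le\lambda_t$ and at least $\alpha N/2$ informative observations are unused. We work on this event and write $D_t=\|b_t-\beta\|$.

\textbf{\textit{Step 1: one iteration.}} Suppose that
\begin{equation}\label{ind}
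D_t\le c_0/m_t^2
\end{equation}
for a small constant $c_0$. An informative observation has $v_i-1\le(h+\sqrt\kappa D_t)^2$. By Proposition \ref{prop3}$(iii)$, $F_{m_t}(v_i)\in[1/2,3/2]$. A distant observation has
\[
v_i\ge1+(\Delta-\sqrt\kappa D_t)^2\ge V-m_t^{-2}.
\]
Since $\|\Sigma^{(k)}\xi_i\|\le\sqrt{\kappa v_i}$, its mean score has norm at most $Ce^{-m_t\theta}$ by Proposition \ref{prop3}$(ii)$. Proposition \ref{prop1} therefore gives
\[
\|\bar S_t-A_t(\beta-b_t)\|\le C(h+e^{-m_t\theta}).
\]
Here $A_t$ is $1/N$ times the sum of $F_{m_t}(v_i)\Sigma^{(k)}$ over the unused informative observations. Its eigenvalues lie in $[\alpha/(4\kappa),3\kappa/2]$, so $\|I-A_t/(2\kappa)\|\le1-c_2$ with $c_2=\alpha/(8\kappa^2)$.

If $\|z'\|_\infty\le\lambda$, soft-thresholding $\beta+z+z'$ at $\lambda$ gives a vector within $\|z\|+2\lambda\sqrt s$ of $\beta$. Indeed, the $j$th error is at most $|z_j|$ off the support of $\beta$ and at most $|z_j|+2\lambda$ on it. Also $e^{m_*(\pi/2-\theta)}\eta=\eta^\gamma$. Hence
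\begin{equation}\label{rec}
D_{t+1}\le(1-c_2)D_t+C\{h+e^{-m_t\theta}+(T-t+1)^2\eta^\gamma\}.
\end{equation}

\textbf{\textit{Step 2: induction.}} Take $m_0$ large and $c_1$ small. Since $m_0\le m_t\le L$ and $\eta\le N^{-a/2}$, the last term of \eqref{rec} is at most $c_0c_2/(2m_t^2)$. Moreover $(1-c_2/2)/m_t^2\le1/(m_t+1)^2$. So \eqref{ind} passes from $t$ to $t+1$. For large $C_0$, it holds at $t=1$ with probability tending to one by the LASSO bound.

For $t\ge L$ we have $m_t=m_*$ and $e^{-m_t\theta}=\eta^\gamma$. Iterating \eqref{rec} from $t=\lceil L\rceil$ gives
\[
D_{T+1}\le(1-c_2)^{T-L}+C(h+\eta^\gamma)\sum_{j\ge1}j^2(1-c_2)^{j-1}.
\]
For large $C_1$ the first term is at most $1/N\le\eta^\gamma$. \qed

\section{Proofs in Section \ref{sec4}}
\subsection{Proof of Theorem \ref{thm2}}\label{pf2}
The estimator runs for $T=\lceil L\rceil$ rounds. Split the target into $T+1$ nearly equal parts. Start from the LASSO on the first part, keeping its $s$ largest entries. This at most doubles its error, which is then $O(L^{-7/2})$ by Condition 3.

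Each round starts from an $s$-sparse $b$, and we assume that $D=\|b-\beta\|\le L^{-3}$. The round uses a new part of the target and two folds at rate $1/(8T)$. The fold $I$ is drawn from $\cU$, and then $I'$ from $\cU'=\cU\setminus I$. Let $\bar\alpha N$ be the number of informative observations in $\cU'$. By Lemma \ref{lem1}$(ii)$ we may assume $\bar\alpha\in[\alpha/2,1]$. The round estimates
\[
g=\bar\alpha\Sigma(\beta-b)
\]
along sparse directions. All residuals $r$ are taken at $b$.

Let $\|A\|_*=\sup|z^\T Az'|$ over $4s$-sparse unit vectors $z,z'$. Up to a constant factor, suprema of linear or bilinear forms over such vectors reduce to nets of log-cardinality $CsL$. Each concentration bound below fails with probability $O(1/N)$, and $O(L^2)$ of them are used in all.

\textbf{\textit{Step 1: nuisance estimates.}} Let $\hat\Sigma$ be the average of $xx^\T$ over $I$, and let
\[
\hat M=\PP_I\{(\hat\Sigma-xx^\T)e^{-r^2/2}\}.
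\]
Integrating by parts twice gives $\E\{(\Sigma-x_ix_i^\T)e^{-r_i^2/2}\}=(1+v_i)^{-3/2}\Sigma\xi_i\xi_i^\T\Sigma$. So, with $M$ as in \eqref{M}, Lemma \ref{lem1} yields $\|\hat\Sigma-\Sigma\|_*+\|\hat M-M\|_*\preceq\sqrt{s/N}$. Let $\tilde M$ be closest to $\hat M$ in $\|\cdot\|_*$ among positive semidefinite matrices of trace at most $\kappa$. Since $M$ is such a matrix,
\begin{equation}\label{Mt}
\|\tilde M-M\|_*\preceq\sqrt{s/N}.
\end{equation}
With $t_0=L^{1/4}$, let $\hat\alpha=\PP_{I'}\{e^{t_0^2/2}\cos(t_0r)\}$. Its conditional mean is
\[
\frac1N\sum_{i\in\cU'}e^{-t_0^2(v_i-1)/2}=\bar\alpha+O(t_0^2D^2+e^{-c\sqrt L}).
\]
Its fluctuation is $N^{-1/2+o(1)}$, so $|\hat\alpha-\bar\alpha|\le L^{-3}$.

\textbf{\textit{Step 2: decomposing directions.}} Let $\mathbb S$ be the set of $2s$-sparse unit vectors. Sudakov's inequality states that an $\varepsilon$-separated subset of a set of Gaussian width $w$ has log-cardinality at most $Cw^2/\varepsilon^2$. The set $\tilde M^{1/2}\mathbb S$ has width at most $\sqrt\kappa$. Hence, in $\|\cdot\|_{\tilde M}$, there is a $2^{-j}$-net of $\mathbb S$, contained in $\mathbb S$, of log-cardinality at most $C4^j$. For $u\in\mathbb S$ let $u_j$ be a nearest point of this net.

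Let $J$ be the largest integer with $4^J\le\min\{s,\sqrt{N/s}\}$. Write $u=\sum_{j=0}^{J+1}z_j(u)$, where
\[
z_0=u_0,\qquad z_j=u_j-u_{j-1}\quad(1\le j\le J),\qquad z_{J+1}=u-u_J .
\]
Put $\ell_j=4^j$ for $j\le J$ and $\ell_{J+1}=s$, and set
\[
\nu_j=\sqrt{\ell_j/N},\qquad\rho_j^2=1/\ell_j+\nu_j .
\]
Each $z_j(u)$ is $4s$-sparse with norm at most $2$. By \eqref{Mt} and the choice of $J$, $\|z_j(u)\|_M\preceq\rho_j$. For $j\le J$, the vector $z_j(u)$ takes at most $e^{C\ell_j}$ values, and these are determined before $I'$ is drawn.

\textbf{\textit{Step 3: estimating each piece.}} Let $m_j=(2/\pi)\log(\rho_j/\nu_j)$. Since $N^{a/4}\le\rho_j/\nu_j\le2\sqrt N$, we have $2\le m_j\le L$. Put $S_j=\PP_{I'}\{x\psi_{m_j}(r)\}$, with conditional mean $\bar S_j$.

By Proposition \ref{prop3}$(iii)$, the informative observations contribute $g+O(LD^3)$ to $\bar S_j$. The distant ones have $v_i\ge V-CL^{-3}\ge V-m_j^{-2}$. By the Cauchy--Schwarz inequality, $\cU'\subset\cU$ and Proposition \ref{prop3}$(ii)$, they contribute to $z^\T\bar S_j$ at most
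\[
\|z\|_M\max_{i\text{ distant}}|F_{m_j}(v_i)|(1+v_i)^{3/4}\le Ce^{-m_j\theta}\|z\|_M
\]
in absolute value. Lemma \ref{lem1} and a union bound give
\[
\sup_u|z_j(u)^\T(S_j-\bar S_j)|\preceq e^{m_j(\pi/2-\theta)}\nu_j .
\]
By the choice of $m_j$, both $e^{-m_j\theta}\rho_j$ and $e^{m_j(\pi/2-\theta)}\nu_j$ equal $\rho_j^{1-\gamma}\nu_j^\gamma$. Thus
\begin{equation}\label{src}
\sup_u|z_j(u)^\T(S_j-g)|\le CL^C\rho_j^{1-\gamma}\nu_j^\gamma+CL^{-3}D .
\end{equation}

The target gives a second estimate. Let $S^{\rm tar}$ be $\hat\alpha$ times the average of $xr=xx^\T(\beta-b)+x\epsilon$ over the new target part. The average of $xx^\T$ there is within $CL^{-7/2}$ of $\Sigma$ in $\|\cdot\|_*$. Applying Bernstein's inequality to the terms $x\epsilon$, we get
\begin{equation}\label{tar}
\sup_u|z_j(u)^\T(S^{\rm tar}-g)|\le CL^C\sqrt{\ell_j/n_0}+CL^{-3}D .
\end{equation}
Let $S_j^*=S^{\rm tar}$ if $\cR_{\ell_j}=\ell_j/n_0$, and $S_j^*=S_j$ otherwise. Define $\Lambda(u)=\sum_jz_j(u)^\T S_j^*$. Summing \eqref{src} or \eqref{tar} over the $O(L)$ levels gives
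\[
\sup_{u\in\mathbb S}|\Lambda(u)-u^\T g|\le CL^C\sqrt{\cR}+CL^{-2}D .
\]

\textbf{\textit{Step 4: updating.}} Let $b^+$ minimize $\sup_{u\in\mathbb S}|\Lambda(u)-\hat\alpha u^\T\hat\Sigma(b'-b)|$ over $s$-sparse $b'$. By Steps 1 and 3, the criterion at $b'=\beta$ is at most $CL^C\sqrt\cR+CL^{-2}D$. The same bound then holds at $b^+$. Take $u=(b^+-\beta)/\|b^+-\beta\|$ and use $\hat\alpha u^\T\hat\Sigma u\ge\alpha/(8\kappa)$. The triangle inequality gives
\[
\|b^+-\beta\|\le CL^C\sqrt\cR+D/3 .
\]
Since $\cR\le2N^{-a\gamma}$, the condition $D\le L^{-3}$ is preserved. Let $\check\beta$ be the result of $T$ rounds. Its error is at most $CL^C\sqrt\cR+3^{-L}$, and $\cR\ge\cR_1\ge1/N$. \qed

\subsection{Proof of Theorem \ref{thm3}}
Fix $\ell\le s$ with $\cR_\ell=\cR$. We construct $2^\ell$ priors and compare each with one reference law.

\textbf{\textit{Step 1: the reference law.}} Put
\[
V'=1+\Delta^2(1+1/L),\qquad\theta'=\arccos(1/V')=\theta+O(1/L),\qquad v(w)=V'\cosh w .
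\]
Then $v(\ii\theta')=1$. Let $\varpi(w)=\theta'/\{\pi(w^2+\theta'^2)\}$ be a Cauchy density.

Let block 1 consist of the first $\ell$ coordinates and block 2 of the last $p_2=\lfloor L^4/2\rfloor$. They are disjoint by Condition 2. Let $B$ be diagonal, with entries $1/(\ell L^3)$ on block 1, $1/p_2$ on block 2 and $0$ elsewhere. By a volume argument, there is a set $\mathcal V$ of $2^\ell$ vectors in the unit ball of block 1 with pairwise distances at least $1/2$.

Fix $u\in\mathcal V$ and consider a source of size $n$ with design matrix $X$. Put $G=XBX^\T$. If its coefficient is drawn from $N(\mu u,(v-1)B)$, then given $X$ its response has density
\[
\Phi_v(\mu)=\text{the density of }N\big(\mu Xu,\ I_n+(v-1)G\big).
\]
Let $\alpha_1=(1+\alpha)/2$ and $\alpha_2=(1-\alpha)/4$, and let $\pi_j\propto j^{-3/2}$, $j\ge1$, be probabilities. The reference conditional density is
\[
Q=\alpha_1\Phi_1(0)+\alpha_2\sum_{j\ge1}\pi_j\Phi_{2^jV'}(0)+\alpha_2\int_\R\Phi_{v(w)}(0)\,\varpi(w)\,dw .
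\]
It does not depend on $u$. In this proof, $\|f\|_Q^2=\int|f(y)|^2/Q(y)\,dy$.

Let $\zeta=(\pi/2-\theta)n/(8L)$, $\phi_0=\arccos\zeta$ and $\mu_0=\zeta/L\ge c/L^2$. Then $\phi_0\ge\pi/2-2\zeta$ and $\phi_0-\theta'\ge c$. Define
\[
\mathcal E_u=\{\|G-I_n\|\le\zeta/4,\ \|Xu\|\le L\}.
\]
With probability at least $1-N^{-3}$, block 1 contributes $O(L^{-2})$ to $G$, block 2 contributes $I_n+O(L^{-3/2})$, and $\|Xu\|^2=O(L)$. Hence $\PP(\mathcal E_u^c)\le N^{-3}$.

\textbf{\textit{Step 2: complex variances.}}
\begin{lemma}\label{lem2}
On $\mathcal E_u$, the function $\Phi_{v(w)}(\mu)(y)$ extends holomorphically to $0\le\im w\le\phi_0$ and complex $|\mu|\le\mu_0$. There it is bounded in modulus by a function $E_w(y)$ with $\sup_{w,y}E_w(y)<\infty$ and
\[
\|E_w\|_Q\le W(1+|\re w|)^{3/4},\qquad W=(C/\zeta)^n\le\Gamma^C .
\]
\end{lemma}
\begin{proof}
Write $v=v(w)$. We have $|v|\le V'\cosh(\re w)$ and $\re v\ge\zeta V'\cosh(\re w)$, so $\re v\ge\zeta\max\{|v|,1\}$. Let $G_1,\dots,G_n$ be the eigenvalues of $G$ and $c_i=1+(v-1)G_i$. Then $|c_i-v|\le|v-1|\zeta/4\le\re v/2$. Hence
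\[
|v|/2\le|c_i|\le2|v|,\qquad\re(1/c_i)\ge\zeta/(8|v|).
\]
In an eigenbasis of $G$,
\[
\Phi_v(\mu)(y)=\prod_{i=1}^n(2\pi c_i)^{-1/2}\exp\big[-\{y_i-\mu(Xu)_i\}^2/(2c_i)\big],
\]
which is holomorphic because $\re c_i>0$. Since $|\mu|\|Xu\|\le\zeta\le|v|$, the real part of the total exponent is at most
\[
-\frac{\zeta\|y\|^2}{16|v|}+\frac{2\zeta\|y\|+\zeta^2}{|v|}\le-\frac{\zeta\|y\|^2}{32|v|}+33 .
\]
So we may take $E_w(y)=e^{33}(\pi|v|)^{-n/2}\exp\{-\zeta\|y\|^2/(32|v|)\}$.

Let $j\ge1$ be smallest with $\bar v=2^jV'\ge64|v|/\zeta$. Then $\bar v\le C|v|/\zeta$ and $j^{3/2}\le C(1+|\re w|)^{3/2}/\zeta$. The covariance of $\Phi_{\bar v}(0)$ has eigenvalues in $[\bar v/2,2\bar v]$, so
\[
Q(y)\ge cj^{-3/2}(4\pi\bar v)^{-n/2}e^{-\|y\|^2/\bar v}.
\]
A Gaussian integral now gives $\|E_w\|_Q^2\le j^{3/2}(C/\zeta)^n$, which proves the lemma.
\end{proof}

Let a prime on $\Phi$ denote $\partial/\partial\mu$. For $|\mu|\le\mu_0$, Cauchy's estimate and the Schwarz lemma give, pointwise in $y$,
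\begin{equation}\label{tay}
|\Phi_v'(0)|\le\frac{E_w}{\mu_0},\qquad|\Phi_v(\mu)-\Phi_v(0)|\le\frac{2|\mu|E_w}{\mu_0},\qquad|\Phi_v(\mu)-\Phi_v(0)-\mu\Phi_v'(0)|\le\frac{3|\mu|^2E_w}{\mu_0^2}.
\end{equation}
Suppose that $f_{v(w)}$ is holomorphic in the strip, real for real $w$ and at $w=\ii\theta'$, and bounded in modulus by $tE_w$. Move the integral of $f_{v(w)}e^{\ii mw}\varpi(w)$ from $\R$ to $\R+\ii\phi_0$. The only pole is at $\ii\theta'$, where $\varpi$ has residue $1/(2\pi\ii)$. On the new line, $|\varpi(w)|\le C/\{1+(\re w)^2\}$. Also $|e^{\ii mw}|\le e^ne^{-\pi m/2}$ there, for $0\le m\le L$. Taking real parts and using Lemma \ref{lem2},
\begin{equation}\label{res}
\Big\|\int_\R f_{v(w)}\cos(mw)\,\varpi(w)\,dw-e^{-m\theta'}f_1\Big\|_Q\le\Gamma^C\,t\,e^{-\pi m/2}.
\end{equation}

\textbf{\textit{Step 3: the priors.}} Set
\[
\nu=\sqrt{\ell/N},\qquad\rho=\max\{\ell^{-1/2},\nu^{1/2}\},\qquad m=(2/\pi)\log(\rho/\nu)\in[0,L].
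\]
For a large constant $C_3$, let
\[
\tau=\Gamma^{-C_3}\min\{\rho e^{-m\theta'},\sqrt{\ell/n_0}\},\qquad A=(\alpha_1/\alpha_2)e^{m\theta'},\qquad\mu=A\tau .
\]
Then $1\le A\le C\sqrt N$, and
\begin{equation}\label{size}
\tau\le\mu\le C\Gamma^{-C_3}\rho\le\mu_0,\qquad\mu e^{-\pi m/2}\le C\Gamma^{-C_3}\nu,\qquad\tau^2\ge c\,\Gamma^{-2C_3}\cR .
\end{equation}
Under the prior indexed by $u$, the target coefficient is $\tau u$. The source coefficients are independent, and each is drawn as follows.
\begin{itemize}
\item With probability $\alpha_1$ it equals $\tau u$.
\item With probability $\alpha_2$ it is drawn from $\sum_j\pi_jN(0,(2^jV'-1)B)$.
\item With probability $\alpha_2$ it is drawn from a masking law, defined in two cases below.
\end{itemize}
Let $P_u$ be the resulting conditional density of the response. We show that, on $\mathcal E_u$,
\begin{equation}\label{goal}
\|P_u-Q\|_Q\le\Gamma^{C-C_3}\nu ,
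\end{equation}
with $C$ independent of $C_3$. In Case 2, $P_u$ will be a close signed approximation to that density.

\emph{Case 1: $\rho=\nu^{1/2}$.} Draw $w\sim\varpi$, then a sign $\varsigma=\pm1$ with probability $\{1-\varsigma\cos(mw)\}/2$, and then the coefficient from $N(\varsigma\mu u,(v(w)-1)B)$. By \eqref{tay},
\[
P_u-Q=\alpha_1\tau\Phi_1'(0)-\alpha_2\mu\int_\R\Phi_{v(w)}'(0)\cos(mw)\,\varpi(w)\,dw+\text{remainder},
\]
where the remainder has norm at most $\Gamma^C\mu^2$. Apply \eqref{res} to $f_v=\Phi_v'(0)$. The residue cancels the first term, because $\alpha_2\mu e^{-m\theta'}=\alpha_1\tau$. Thus $\|P_u-Q\|_Q\le\Gamma^C(\mu^2+\mu e^{-\pi m/2})$. Now \eqref{size} and $\rho^2=\nu$ give \eqref{goal}.

\emph{Case 2: $\rho=\ell^{-1/2}$.} Consider first the signed measure of total mass one
\begin{equation}\label{signed}
\varpi(w)\,dw\,\Big[N(0,B_w)-A\cos(mw)\big\{N(\tau u,B_w)-N(0,B_w)\big\}\Big],\qquad B_w=(v(w)-1)B .
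\end{equation}
Define $P_u$ with \eqref{signed} as the masking law, and put $f_v=\Phi_v(\tau)-\Phi_v(0)$. Then
\[
P_u-Q=\alpha_1f_1-\alpha_2A\int_\R f_{v(w)}\cos(mw)\,\varpi(w)\,dw .
\]
The residue again cancels the first term. By \eqref{tay} and \eqref{res} the norm is at most $\Gamma^CA\tau e^{-\pi m/2}$, which gives \eqref{goal}.

It remains to replace \eqref{signed} by a probability measure. Its density relative to $\varpi(w)\,dw\,N(0,B_w)$ is
\[
1-A\cos(mw)\big(e^{\chi_wZ-\chi_w^2/2}-1\big),\qquad\chi_w=\tau\|u\|\sqrt{\frac{\ell L^3}{v(w)-1}},
\]
where $Z$ is the standardized component of the coefficient along $u$. (For $u=0$ the density is $1$.) Since $\rho\sqrt\ell=1$, \eqref{size} gives $A\chi_w\le CL^{3/2}\Gamma^{-C_3}$. So the density lies in $[0,2]$ on $\{|Z|\le L\}$. The total variation of \eqref{signed} on $\{|Z|>L\}$ is at most $(1+2A)\PP(|Z|>L-1)\le N^{-3}$. The actual masking law is \eqref{signed} restricted to $\{|Z|\le L\}$ and renormalized. It differs from \eqref{signed} by $O(N^{-3})$ in total variation.

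\textbf{\textit{Step 4: the priors concentrate on $\Theta$.}} For a source of the second or third kind, the contrast on block 2 is conditionally $N(0,(v-1)I/p_2)$, with $v-1\ge\Delta^2(1+1/L)$. Its norm is below $\Delta$ with probability at most $e^{-cp_2/L^2}\le e^{-c'L^2}$. The total size of the sources of the first kind has mean $\alpha_1N$ and variance at most $nN$. So each prior gives $\Theta$ probability $1-o(1)$. All coefficients are supported on the two blocks, which gives the last claim of the theorem.

\textbf{\textit{Step 5: testing.}} Redefine $P_u$ to be $Q$ off $\mathcal E_u$, and combine it with the law of $X$. This gives a signed measure of mass one for the data of one source. It is within $O(N^{-3})$ of their true law in total variation. For large $C_3$, \eqref{goal} shows that its density relative to the reference law has second moment at most $1+\ell/(10N)$. Both properties pass to sources with fewer than $n$ observations by marginalization.

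For the target, take coefficient $0$ as the reference. The likelihood ratio has second moment $(1-2\tau^2\|u\|^2)^{-n_0/2}\le e^{\ell/10}$.

Let $\mathbf P_u$ and $\mathbf Q$ be the products of these measures over the target and the $K\le N$ sources. Then $\int(d\mathbf P_u/d\mathbf Q)^2d\mathbf Q\le e^{\ell/5}$. Moreover, $\mathbf P_u$ is within $(1+CN^{-3})^N-1=o(1)$ of the true law of the data under prior $u$.

For any estimator, the events $\mathcal A_u=\{\|\tilde\beta-\tau u\|<\tau/4\}$ are disjoint. Two applications of the Cauchy--Schwarz inequality give
\[
2^{-\ell}\sum_{u\in\mathcal V}\mathbf P_u(\mathcal A_u)\le2^{-\ell}e^{\ell/10}\sum_{u\in\mathcal V}\mathbf Q(\mathcal A_u)^{1/2}\le\big(e^{1/5}/2\big)^{\ell/2}<0.79 .
\]
Hence, under some prior, the error is at least $\tau/4$ with probability at least $0.21-o(1)$. By Step 4, this holds with probability at least $1/5$ at some point of $\Theta$. The theorem follows from \eqref{size}. \qed

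\subsection{Proof of Corollary \ref{cor}}
If $n=o(L)$, then $n\log(eL/n)=o(L)$. So Theorems \ref{thm2} and \ref{thm3} match up to $N^{o(1)}$. The second entry of the minimum in \eqref{rate} is of order $\ell^{2\gamma-1}N^{-\gamma}+(\ell/N)^{(1+\gamma)/2}$. It is also at most $2\ell N^{-\gamma}$, so it gives the order of $\cR_\ell$ when $n_0\le N^\gamma$. Each of its two terms is maximized at $\ell=1$ or $\ell=s$, which gives the displayed formula. The last claim follows from this formula and Theorem \ref{thm1}. \qed

\end{document}
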